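# A converse for mixed Markov models: Positive distributions with nowhere dense context graphs need few pointers

Claude

*Autonomous unpublished manuscript*

**Mixed Markov models use node-valued variables, or pointers, to describe distributions whose Markov graph is dense although few dependencies are active in any one context. We prove a converse: such sparsity forces a pointer representation. Let $P$ be a positive distribution on $n$ variables with at most $q$ values each. If the dependence graph of every context is planar, has bounded treewidth, or more generally contains no subdivision of a fixed clique, then $P$ is exactly a marginal of a positive mixed Markov model with cliques of bounded size and $(\log nq)^{O(1)}$ pointers per variable. For any nowhere dense class of context graphs, $(nq)^{o(1)}$ pointers per variable suffice. For a class closed under subgraphs, a bounded number always suffices if and only if the class omits some forest. The graphs of different contexts are not assumed to be related in any way. Given exact evaluations of $\log P$ up to a constant, the pointers can be found in polynomial time, and they give a Gibbs sampler with inexpensive updates.**

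The Hammersley–Clifford theorem (1) turns a statement about independence into a representation: a positive distribution with a sparse dependence graph is a product of local factors. Its graph records every dependence that occurs in at least one context. When different contexts have different dependencies, this graph may be complete, and the theorem then gives nothing.

For example, let $X_1,\dots,X_m$ be binary, let $X_0$ name one of them, and put

$$\log P(x)=\text{const}+\sum_{u\ne w}J_{uw}\,[x_0=u]\,x_ux_w. \tag{1}$$

For generic $J$, every pair of variables is directly dependent. Yet once $X_0=u$ is known, the remaining dependencies form a star centered at $u$.

Mumford (2) proposed to model such behavior with variables whose values are nodes. Fridman (3) proved that for these *mixed Markov models* a local Markov property is equivalent to factorization, and that instantiating the pointers preserves sparsity. In his theorems the pointers are given. Other treatments of context-specific independence also start from a supplied organization of the contexts. These include multinets (4), tree-structured tables (5), stratified graphs (6), and the context-specific Hammersley–Clifford theorems of refs. 7 and 8.

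This leaves open whether pointers are one device among many or a general explanation of context-specific sparsity. Suppose we know only that each context, taken separately, has a sparse dependence graph. No variable is marked as an address, and no rule tells a variable where its current neighbors are. We show that, for the classes of sparse graphs named above, a small system of pointers always exists. The main difficulty is the size of the alphabets. A variable that names a node already has about $n$ values, so useful bounds must be nearly independent of the number of values.

## Definition

Let $V$ be a set of $n\ge2$ nodes, and let $P$ be a positive distribution of $(X_v)_{v\in V}$. Each variable has at most $q\ge2$ values. One of them, chosen arbitrarily, is called nil. For a configuration $x$ and a set $U\subset V$, let $x^U$ agree with $x$ on $U$ and be nil elsewhere.

**Definition 1.** A *context* is a pair $(x,U)$. Its *context graph* joins $u$ and $v$ if, with $U'=U\setminus\{u,v\}$,

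$$P(x^{U'\cup\{u,v\}})\,P(x^{U'})\ne P(x^{U'\cup\{u\}})\,P(x^{U'\cup\{v\}}). \tag{2}$$

Thus an edge means that switching on $x_v$ changes the odds of $x_u$ against nil. This is the normalization that ref. 3 uses for address variables. If $X_u$ and $X_v$ are independent given the other values in $x^U$, there is no edge. Our upper bounds therefore also hold if context graphs are defined by ordinary conditional independence.

We use the mixed Markov models of ref. 3 without change. Their graphs have regular nodes and address nodes. An address variable takes a regular node, or nil, as its value. The distribution is proportional to a product of nonnegative clique functions. Each function may read the variables of its clique and the regular variables to which that clique points.

**Definition 2.** $P$ has a *$(d,B)$-representation* if it is the marginal, on the regular nodes $V$, of a positive mixed Markov model of the following form. The graph is a union of cliques with at most $d$ nodes. Each of these cliques consists of one regular node and address nodes private to that clique. Each regular node belongs to at most $B$ of them.

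Such a model has at most $dB$ pointers per variable. It has no hidden regular variables and no pointers to pointers.

A class of graphs *omits* $F$ if no member contains $F$ as a subgraph. A class is *nowhere dense* (9) if for every $r\ge1$ there is a $t$ such that it omits the graph obtained from $K_t$ by replacing every edge with a path of length $r$.

## Representation

**Theorem 1.** *Let $\mathcal G$ be a class of graphs satisfying one of the conditions below. There is a constant $d$, depending only on $\mathcal G$, such that every positive distribution whose context graphs all lie in $\mathcal G$ has a $(d,B)$-representation, where*

(i) *$B\le C$, if $\mathcal G$ omits some forest;*

(ii) *$B\le C(\log nq)^C$, if $\mathcal G$ omits all subdivisions of some $K_t$;*

(iii) *$B\le C_\alpha(nq)^\alpha$ for every $\alpha>0$, if $\mathcal G$ is nowhere dense.*

*Here $C$ depends only on $\mathcal G$, and $C_\alpha$ only on $\mathcal G$ and $\alpha$.*

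Part (i) covers bounded degree, bounded vertex cover number, and bounded pathwidth, with no dependence on the alphabets. Part (ii) covers planar graphs, bounded treewidth, and every proper minor-closed class.

The pointers in the theorem are followed in sequence. One reads a variable, and its value names a second variable. Those two values name a third, and so on, for at most $d$ variables. Every interaction that is active in a configuration is found by one of these short searches.

The restriction in part (i) is necessary, even if the pointers may be random and may interact arbitrarily.

**Theorem 2.** *For every large $n$ there is a positive distribution $P$ with $\log q=O(n^3\log n)$, all of whose context graphs are forests, with the following property. Any mixed Markov model with regular node set $V$ and marginal $P$ has at least $\binom n2$ edges and address nodes in total.*

A $(d,B)$-representation has at most $d^2Bn$ edges and address nodes. These distributions therefore require $d^2B\ge(\log nq)^{1/4}$ for large $n$, and part (ii) is optimal up to its exponent. We also obtain an exact characterization.

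**Corollary.** *Let $\mathcal G$ be closed under subgraphs. The positive distributions with all context graphs in $\mathcal G$ have $(d,B)$-representations with uniformly bounded $d$ and $B$ if and only if $\mathcal G$ omits some forest.*

The proof of *Theorem 1* argues that if short searches do not exist, then many interactions can be assembled into a forbidden graph. There are two obstacles. The interactions may demand conflicting values of the same variable. Moreover, an edge present in one context may cancel when other interactions are switched on. Random walks overcome the first obstacle, and polynomial anticoncentration overcomes the second.

## Probabilistic Inference

Sparsity of the current context does not by itself tell an algorithm which few variables matter. The pointers supply that information.

**Theorem 3.** *Fix a class as in Theorem 1. Suppose that $\log P$ can be evaluated exactly, up to an additive constant, and count evaluations and real arithmetic at unit cost. Then a representation with bounds of the same form can be constructed in time polynomial in $nq$. After this preprocessing, a random-scan Gibbs update for $P$ takes $O(qB)$ expected table lookups, whatever the current configuration.*

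The bound concerns the cost of an update. It makes no assertion about the number of updates needed for convergence.

## Examples

In Eq. **1**, every edge of a context graph touches node $0$ or node $x_0$. The context graphs omit a matching of three edges, so part (i) applies. A suitable search starts at a leaf $w$, reads $X_0$, and then reads the variable that $X_0$ names. A search starting at the evident pointer $X_0$ would have to visit every leaf. Choosing where to start is thus part of the problem.

In the two-template process of ref. 3, a context has at most four nonisolated nodes, namely the templates and their locations. More generally, place $k$ interacting templates on a planar Markov field. Deleting at most $2k$ nodes makes any context graph planar, so part (ii) applies when the distribution is positive.

The theorem also applies when no variable resembles an address. Let the values be local shapes, and let bounded groups of variables interact whenever their shapes fit according to an arbitrary table. Suppose that in every configuration the graph joining members of fitting groups is planar. Each context graph is a subgraph of one of these graphs, so polylogarithmically many searches per variable find all the active interactions.

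## Conclusion

Mixed Markov models were introduced as a way to build distributions that are sparse in each context. For positive distributions with nowhere dense context graphs, they are a general way: every such distribution is a marginal of a mixed model with few pointers (*Theorem 1*). The classes that guarantee a bounded number of pointers are characterized exactly (*Theorem 2* and its corollary), and the pointers can be computed (*Theorem 3*).

We have not optimized the constants, which are large. We do not know whether bounded degeneracy of the context graphs is enough for the conclusion of part (iii).

## Appendix: Proofs of Theorems

An *assignment* $\tau$ is a set of variable–value pairs with distinct variables and no nil values. Write $\operatorname{var}\tau$ for its set of variables. Möbius inversion gives a unique expansion

$$H(x):=\log P(x)=\sum_\tau c_\tau\,[\tau\subset x]. \tag{3}$$

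A nonempty $\tau$ with $c_\tau\neq0$ is a *term*. For a two-element assignment $e$, put

$$w_e(z)=\sum_{\sigma\supset e}c_\sigma\,[\sigma\setminus e\subset z]. \tag{4}$$

If $e\subset x$, its two variables are adjacent in the context $(x,U)$ exactly when $w_e(x^U)\ne0$.

We use three published results.

1. For fixed $t$, a graph on $m$ nodes without $K_{t,t}$ has $o(m^2)$ edges (10).
2. A lazy reversible chain with conductance $\Phi$ and stationary law $\pi$ satisfies $|p^k(x,y)/\pi(y)-1|\le(1-\Phi^2/2)^k/\min\pi$ (11).
3. A real multilinear polynomial of degree $k\ge1$, with $M$ nonzero monomials of degree $k$ on disjoint variables, vanishes at independent fair bits with probability $O(M^{-1/(k2^{k+1})})$ (ref. 12; see also Theorem 1.3 of ref. 13).

We begin with a preliminary bound on the size of a term.

**Lemma 1.** *If no context graph contains $K_{t,t}$, then every term has size at most some $d=d(t)$.*

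*Proof.* First, if a nonempty set $Z\subset\{0,1\}^m$ meets no $\rho$-dimensional subcube in exactly one point, then $|Z|\ge2^{m+1-\rho}$. This is trivial for $m<\rho$ and vacuous for $\rho=0$. Otherwise split along one coordinate and use induction on $m$. If both halves of $Z$ are nonempty, each satisfies the hypothesis with $\rho$. If one is empty, the other satisfies it with $\rho-1$.

By result 1, choose $\rho$ so that four $K_{t,t}$-free graphs cannot cover $K_\rho$. Let $\tau$ be a term, extend it to a configuration $x$, and set $h(U)=H(x^U)$ for $U\subset\operatorname{var}\tau$. Every second difference $w=\partial_u\partial_vh$ is a nonzero function, since its top coefficient is $c_\tau$.

Suppose the support of $w$ met a $\rho$-dimensional subcube in one point. At that point, $\partial_k\partial_lw\ne0$ for all pairs of directions $k,l$ in the subcube. The four contexts obtained by switching $u$ and $v$ would then cover $K_\rho$, which is impossible.

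Thus each pair $uv$ is an edge for at least a fraction $2^{1-\rho}$ of the sets $U$. Some context graph has at least this density on $\operatorname{var}\tau$, and result 1 bounds $|\tau|$. □

From now on, $d\ge2$ is fixed. A *labeled graph* is a finite bipartite multigraph in which each vertex and each edge carries a set of variables, called its labels. Vertex label sets are nonempty. The label sets of an edge and its two ends are pairwise disjoint and have total size at most $d$. A subgraph is *rainbow* if all its label sets are pairwise disjoint.

A step along an edge *introduces* the labels of that edge and of the vertex reached. Positive edge weights $\mu$ define a reversible random walk. Call the weighted graph *$K$-spread* if it is nonempty, has no isolated vertices, and a random step from any vertex introduces any given variable with probability at most $1/K$.

Start from $a$ vertices with disjoint labels. Expose $m$ random steps, each leaving a vertex already visited. A union bound gives

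$$\Pr(\text{some step introduces a label seen before})\le dm(m+a)/K. \tag{5}$$

**Lemma 2.** *Let $\Gamma$ be a $K$-spread labeled graph with at most $N$ vertices.*

(i) *If $K>dE(E+1)$, then $\Gamma$ contains a rainbow copy of every tree with $E$ edges.*

(ii) *There is $C=C(d,t)$ such that, if $K\ge C\log^6N$, then $\Gamma$ contains a rainbow subdivision of $K_t$ with at most $C\log^3N$ edges.*

(iii) *For every $\alpha>0$ there is $r=r(\alpha)$ such that, if $K\ge N^\alpha$ and $N\ge N_0(\alpha,d,t)$, then $\Gamma$ contains a rainbow subdivision of $K_t$ whose paths have a common length at most $r$.*

Part (ii) is a weighted, set-labeled variant of a theorem of Jiang, Letzter, Methuku, and Yepremyan (14), and it follows their use of expansion and mixing. Part (iii) is a rainbow form of the standard density theorem for bounded-length subdivisions (9). Its entropy increment is familiar from ref. 15.

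*Proof.* (i) Grow the tree by random steps and apply Eq. **5**.

(ii) Let $\mu(x)$ denote weighted degree, normalized to sum to $1$. The total edge weight is then $1/2$. Partition the vertices by making a singleton of each $x$ with $\mu(x)<1/(8N)$ and putting all the others in one part. This cuts edges of weight at most $1/8$.

Set $\phi=1/(8\log_2 8N)$. Suppose a part has a nonempty subset $S$, with at most half its mass, that sends weight less than $\phi\mu(S)$ to the rest of the part. Split off $S$, and repeat while possible. A vertex lies on the smaller side at most $\log_2 8N$ times, so these splits cut weight at most $1/8$. Some final part $R$ therefore contains an edge.

On $R$, run the walk that holds with probability $1/2$ and also holds whenever a step would leave $R$. Its conductance is at least $\phi/2$, and its stationary law satisfies $\pi\ge1/(8N)$. By result 2, there is $k=O(\log^3N)$ such that

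$$\tfrac12\le p^l(x,y)/\pi(y)\le\tfrac32\qquad(l\ge k).$$

Eq. **5** still holds, with holding steps introducing nothing.

Some vertex has $\pi(x)\le1/2$, and the walk moves from it with probability at least $\phi/2>dt/K$. We can therefore choose greedily $t$ of its neighbors in $R$ with disjoint labels. Join each pair $y,y'$ of them by an independent walk of $3k$ steps conditioned on its endpoints.

Fix $j\in\{1,2,3\}$ and erase the $j$th third of every walk. Read the remaining pieces outward from the $t$ chosen vertices. If an erased piece runs from $a$ to $a'$, reversibility shows that the two remaining pieces have density

$$\frac{p^k(a,a')/\pi(a')}{p^{3k}(y,y')/\pi(y')}\le3$$

relative to independent unconditioned walks. By Eq. **5**, the remaining pieces repeat a label with probability $O_{d,t}(k^2/K)$.

Any repetition in the full system involves at most two moving steps, so it survives one of the three erasures. For large $C$, there is an outcome with no repetition. Dropping its holding steps gives the required subdivision.

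(iii) Let $Y_0,Y_1,\dots$ be the stationary walk on $\Gamma$. Let $h_k\in[0,\log N]$ be the entropy of $Y_k$ given $Y_0$, and put $J=\lceil8/\alpha\rceil$. By telescoping, some $k\in\{1,2,4,\dots,2^{J-1}\}$ satisfies

$$h_{2k}-h_k\le(\log N)/J. \tag{6}$$

By the Markov property, the left side is the mutual information, given $Y_0$, between the first $k$ steps and $Y_{2k}$.

Set $b=2kt^2d$. Call two vertices *linked* if, for every set $Z$ of at most $b$ variables disjoint from their labels, a rainbow path of length $2k$ joins them and avoids $Z$. For each unlinked pair, fix a set $Z$ witnessing the failure. For linked pairs, put $Z=\emptyset$.

Suppose $Y_0$ and $Y_{2k}$ are unlinked. Then the walk repeats a label, or its first half introduces a variable of $Z(Y_0,Y_{2k})$, or its reversed second half does. The first event has probability $O(1/K)$.

The second event would have probability at most $kb/K$ if the first half and $Y_{2k}$ were independent given $Y_0$. For any laws $\nu,\nu'$ and event $A$, relative entropy satisfies $\nu(A)\log(1/\nu'(A))\le D(\nu\|\nu')+\log2$. By Eq. **6**, the second event thus has probability at most

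$$\frac{(\log N)/J+\log2}{\log(K/kb)}\le\frac18+o(1).$$

The third event is symmetric. For large $N$, the endpoints are unlinked with probability at most $1/3$.

Now start $m$ independent walks of length $k$ at a common stationary vertex, where $m$ is a large constant depending on $t$. Any two form a stationary walk of length $2k$. With probability at least $1/3$, at least half the pairs of endpoints are linked. With probability $1-O(1/K)$, all endpoints have disjoint labels. Fix an outcome with both properties.

By result 1, the graph of linked pairs contains $K_t$ with every edge subdivided once. Replace its $t(t-1)$ edges, one at a time, by rainbow paths of length $2k$. Require each path to avoid the labels of all the other chosen vertices and of the earlier paths, apart from its own endpoints. There are at most $b$ such labels. The resulting paths between branch vertices have length $4k\le2^{J+1}$. □

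The next lemma is the main step. It converts forbidden context graphs into short lists of places to look.

**Lemma 3.** *Suppose every term has size at most $d$. Let $\mathcal F$ be a family of connected graphs with between $1$ and $E$ edges, none of which is contained in a context graph. Suppose every $K$-spread labeled graph with at most $(nq)^d$ vertices contains a rainbow member of $\mathcal F$. Then each assignment $\sigma$ can be given a list $L(\sigma)\subset V\setminus\operatorname{var}\sigma$, of size at most $CKE^C$ with $C=C(d)$, such that*

$$L(\sigma)\cap\operatorname{var}\tau\ne\emptyset\quad\text{or}\quad L(\sigma')\cap\operatorname{var}\tau\ne\emptyset \tag{7}$$

*whenever $\sigma,\sigma'$ are subsets of a term $\tau$ and neither contains the other.*

*Proof. Step 1: Protecting an edge against cancellation.* Choose $M\le CE^C$ so that the probability in result 3 is less than $1/E$ for every degree up to $d$. Define

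$$b_0=0,\qquad M_s=M+E(d+b_s+dM),\qquad b_{s+1}=b_s+dM_s.$$

Fix a term $\tau$ and a two-element subset $e$. Choose a minimal term $\tau_e$ with $e\subset\tau_e\subset\tau$. Let $z$ agree with $\tau_e\setminus e$ and be nil elsewhere. Then $w_e(z)=c_{\tau_e}\ne0$.

We construct a set $W=W(\tau,e)$, initially empty. At stage $s=0,1,\dots$, fix the variables of $W$ at their values in $z$, and expand the resulting restriction of $w_e$ as in Eq. **3**. Stop if the restriction is constant, or if it has $M_s$ terms of maximum size on pairwise disjoint variables.

Otherwise, take a maximal family of maximum-size terms on disjoint variables, and add its variables to $W$. This meets every maximum-size term, so the degree falls. The procedure stops at a stage $s\le d$, with $|W|\le b_s$. If the final restriction is constant, that constant is nonzero.

*Step 2: Making the protections compatible.* A term and all its sets $W$ involve at most $b=d+d^2b_d$ variables. Color the variables independently. Give each color $1,\dots,d$ probability $1/(2db)$, and give color $0$ the remaining probability.

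Call a term of size $m$ *aligned* if its variables receive the colors $1,\dots,m$, once each, and all other variables in its sets $W$ receive color $0$. Every term is aligned with probability at least

$$p=\tfrac12(2db)^{-d}.$$

The *type* of an aligned term records its size and, for each pair of colors, the stopping stage and the colors of $\tau_e\setminus e$ for the corresponding pair $e$. The number of types depends only on $d$.

Fix a coloring, a type of size $m$, and sets $A,A'\subset\{1,\dots,m\}$, neither containing the other. Write $\tau|_A$ for the part of $\tau$ with colors in $A$. Form a multigraph $\Gamma$ with one edge for each aligned term $\tau$ of this type, joining $\tau|_A$ to $\tau|_{A'}$.

Label the two ends by their variables with colors in $A\setminus A'$ and $A'\setminus A$, respectively. Label the edge by the variables of $\tau$ with colors outside $A\cup A'$. A step from $\sigma$ along $\tau$ then introduces exactly $\operatorname{var}(\tau\setminus\sigma)$. There are at most $(nq)^d$ vertices.

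*Step 3: No subgraph of $\Gamma$ has $K$-spread weights.* Suppose otherwise, and take a rainbow copy of some $F\in\mathcal F$. We will realize $F$ in one context.

The terms forming its edges are mutually consistent. Indeed, connectedness makes their parts with colors in $A\cap A'$ identical. Each of their other variables labels just one vertex or edge of $F$, and so receives just one value. Let $x$ extend all these terms.

Choose $i\in A\setminus A'$ and $j\in A'\setminus A$. Map each vertex $\tau|_A$ of $F$ to its variable of color $i$, and each vertex $\tau|_{A'}$ to its variable of color $j$. This map is injective. It sends the edge $\tau$ to the variables of $e=\tau|_{\{i,j\}}$.

The type specifies a stage $s$ and a set $S$ of colors for the pair $\{i,j\}$. Let $U$ consist of the variables of the chosen terms whose colors lie in $S$. For every chosen $\tau$, the configuration $x^U$ agrees on $W(\tau,e)$ with the configuration $z$ of Step 1. Inside $\tau$, this follows from the definition of $S$. Outside $\tau$, the variables of $W(\tau,e)$ have color $0$ and are nil in both configurations.

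If the final restriction of $w_e$ is constant, the desired edge is now present, and it stays present as long as $W(\tau,e)$ is untouched. For each remaining edge in turn, select $M$ of the $M_s$ disjoint maximum-size terms of its restriction. Require them to avoid the variables of the terms forming $F$, the corresponding sets $W(\tau,e)$, and all earlier selections. At most $E(d+b_s+dM)$ variables are excluded, so this is possible.

Give $x$ the selected values on these new variables, and add each new variable to $U$ independently with probability $1/2$. Each remaining $w_e(x^U)$ becomes a multilinear polynomial in these bits. Its $M$ selected monomials have maximum degree, and fixing other variables does not change their coefficients. It therefore vanishes with probability less than $1/E$. Some outcome contains every edge of $F$, a contradiction.

*Step 4: Duality.* Consider the matrix with rows $(\sigma,u)$, for vertices $\sigma$ of $\Gamma$ and variables $u$, columns indexed by the edges $\tau$, and entries

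$$[\sigma\text{ is an end of }\tau]\,\bigl([u\in\operatorname{var}(\tau\setminus\sigma)]-1/K\bigr).$$

By Step 3, no convex combination of its columns is coordinatewise nonpositive. The minimax theorem gives row weights $y_{\sigma,u}\ge0$ for which every column sum is positive. Hence each edge $\tau$ has an end $\sigma$ and a variable $u\in\operatorname{var}(\tau\setminus\sigma)$ with

$$y_{\sigma,u}>\frac1{dK}\sum_v y_{\sigma,v}.$$

For a given $\sigma$, at most $dK$ variables satisfy this inequality. List those outside $\operatorname{var}\sigma$, and take the union over all types and all pairs $A,A'$. For each coloring, this gives lists of size $O_d(K)$ that satisfy Eq. **7** for all aligned terms.

*Step 5: Removing the coloring.* Let $L(\sigma)$ contain the variables that appear in the list of $\sigma$ with probability at least $p/(2d)$. Then $|L(\sigma)|=O_d(K/p)\le CKE^C$.

Fix $\tau,\sigma,\sigma'$ as in Eq. **7**. Whenever $\tau$ is aligned, one of its variables is listed for $\sigma$ or for $\sigma'$. These are at most $2d$ events, so one has probability at least $p/(2d)$. This proves Eq. **7**. □

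***Proof of Theorem 1.*** Each hypothesis excludes a bipartite graph, and hence some $K_{t,t}$. *Lemma 1* supplies $d$. Put $N=(nq)^d$ and combine *Lemmas 2* and *3* as follows.

- In case (i), let $\mathcal F$ consist of one tree containing the omitted forest. Then $K$ and $E$ are constants.
- In case (ii), let $\mathcal F$ consist of the subdivisions in *Lemma 2*(ii). Then $K$ and $E$ are polylogarithmic in $nq$.
- In case (iii), put $K=N^{\alpha/d^2}$ and take $r$ from *Lemma 2*(iii) for the exponent $\alpha/d^2$. Choose $t$ so that $\mathcal G$ omits the subdivisions of $K_t$ with a common path length at most $r$, and let these form $\mathcal F$. Then $E$ is constant. If $N<N_0$, then $n$ is bounded and we list all variables.

In each case we obtain lists satisfying Eq. **7**, of size at most some $\ell\ge1$ for which $B=d\ell^d$ obeys the stated bound.

Call a nonempty proper subset $\sigma$ of a term $\tau$ *stuck* if $L(\sigma)$ misses $\operatorname{var}\tau$. By Eq. **7**, the stuck subsets form a chain. Some element of $\tau$ therefore belongs to none of them. Starting from that element, we can order all of $\tau$ so that each successive variable belongs to the list of the assignment read so far.

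Order each list. A *search* consists of a starting node $v$ and indices $k_2,\dots,k_m\le\ell$, where $1\le m\le d$. In a configuration $x$, it reads $x_v$. Its $i$th variable is then entry $k_i$ of the list of the assignment read so far. It aborts if it reads nil or if the required entry does not exist. At most $B$ searches start at each node.

Assign every term to one search that finds it. For a search $\kappa$, put $g_\kappa(x)=c_\tau$ if it finishes having read exactly a term $\tau$ assigned to it. Otherwise put $g_\kappa(x)=0$. By Eq. **3**,

$$H(x)=c_\emptyset+\sum_\kappa g_\kappa(x). \tag{8}$$

For each search, create $m-1$ address nodes and join them to $v$ in a clique. Call their values *correct* if they name the successive variables read after $v$, with nil after an abort. Each $x$ has exactly one correct setting. Correctness can be checked in order from $x_v$, the pointers, and the values pointed to. When the pointers are correct, these data also determine $g_\kappa(x)$. Thus

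$$\Psi_\kappa=\begin{cases}e^{g_\kappa(x)}-\delta\bigl((n+1)^{m-1}-1\bigr),&\text{if the pointers are correct},\\ \delta,&\text{otherwise}\end{cases}$$

is a permissible clique function. It is positive for sufficiently small $\delta>0$, and its sum over its pointers is $e^{g_\kappa(x)}$. Different searches have different pointers, so Eq. **8** shows that the marginal of $\prod_\kappa\Psi_\kappa$ is proportional to $P$. □

***Proof of Theorem 2.*** We use Erdős's deletion method (16). Set

$$T=(n+1)^{n^2},\qquad \varepsilon=\frac1{4T},\qquad D=\frac{100}{\varepsilon^2},\qquad Q=(nD)^{n+2}.$$

Give each variable $Q$ values besides nil, so that $\log q=O(n^3\log n)$. Join non-nil values of different variables independently with probability $D/Q$. For large $n$, with positive probability the resulting graph has the following three properties.

- It has at most $Q$ cycles of length at most $n$. Their expected number is at most $n(nD)^n=o(Q)$.
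- It has at most $Q^2/2$ edges. Their expected number is at most $n^2QD=o(Q^2)$.
- Any two sets of at least $\varepsilon Q$ values, belonging to two different variables, span at least $50Q$ edges. By Chernoff's bound, this fails with probability at most $n^24^Qe^{-100Q/8}$.

Delete one edge from each short cycle. The remaining graph $\Lambda$ has girth greater than $n$, and every pair of sets in the third property still spans an edge.

Let $a(x)$ count the edges of $\Lambda$ among the values in $x$. Let $P$ be proportional to $\omega(x)=(2T)^{-a(x)}$. The edges of the context $(x,U)$ are exactly those counted by $a(x)$. They form a forest, by the girth bound.

Suppose a mixed model for $P$ has fewer than $\binom n2$ edges and address nodes in total. Summing over its pointer settings $h$ writes $\omega=\sum_h\omega_h$, with at most $T$ nonnegative summands. By the second property, at least half of the $Q^n$ configurations without nil have $\omega(x)=1$. Hence some $h$ has $\omega_h(x)\ge1/T$ on at least a fraction $2\varepsilon$ of these configurations.

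With $h$ fixed, replace every address node by its target. Two regular variables can share a factor only if they are the images of the ends of an edge. Some pair $u,v$ therefore shares no factor. Fix the other variables so that $\omega_h\ge1/T$ on at least $2\varepsilon Q^2$ pairs $(x_u,x_v)$. On this slice, $\omega_h=f(x_u)f'(x_v)$ with $f,f'\ge0$.

Sort the values of $f$ and of $f'$ in decreasing order. Their product is at least $1/T$ on the whole initial square of side $\lceil\varepsilon Q\rceil$. Otherwise all qualifying pairs would lie in fewer than $\varepsilon Q$ rows and fewer than $\varepsilon Q$ columns, which together contain too few pairs.

This square contains an edge of $\Lambda$. There $\omega\ge\omega_h\ge1/T$, whereas by definition $\omega\le1/(2T)$, a contradiction. □

The corollary follows from *Theorem 1*(i) and *Theorem 2*, because a subgraph-closed class that omits no forest contains every forest.

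***Proof of Theorem 3.*** Compute all coefficients of size at most $d$ in Eq. **3** by finite differences. For each subset $\sigma$ of a term and each $u\notin\operatorname{var}\sigma$, introduce an unknown $y_{\sigma,u}\ge0$. Minimize $\max_\sigma\sum_u y_{\sigma,u}$ subject to

$$\sum_{u\in\operatorname{var}(\tau\setminus\sigma)}y_{\sigma,u}+\sum_{u\in\operatorname{var}(\tau\setminus\sigma')}y_{\sigma',u}\ge1$$

for all triples in Eq. **7**. This linear program has size $(nq)^{O(d)}$. The lists already shown to exist give a feasible solution of value at most $\ell$. Listing the variables with $y_{\sigma,u}\ge1/(2d)$ gives lists of size at most $2d\ell$ that satisfy Eq. **7**. The searches and their tables are then built as in the proof of *Theorem 1*.

During sampling, record for each variable the searches that currently read it. Changing that variable affects no other search. There are at most $nB$ searches, each reading at most $d$ variables, so a uniformly chosen variable is read by at most $dB$ searches on average. Rerunning these for each of its at most $q$ values gives its conditional distribution, by Eq. **8**. The records are updated within the same $O(qB)$ expected cost. □
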